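\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Confirmation bias, self-weights and the speed of learning\\ in reversible networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Gallo and Langtry, biased agents cut their links to those who disagree with them and keep the weight for themselves. Their main theorem is that this slows learning in reversible networks in which every self-weight is at least $\frac12$. We prove that $\frac13$ is enough and that no smaller number is. We also bound, in every reversible network and with no condition on self-weights, the factor by which bias can shorten consensus time. The bound holds at every level of accuracy, and it is best possible when beliefs may be two-dimensional. These results concern the influence-weighted average consensus time, which is the quantity analysed in the original proof and equals the unweighted one in symmetric networks. We show that without the weights the original theorem fails for some reversible networks.
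\end{abstract}

\newpage
\begin{quote}
\footnotesize
\emph{The human understanding when it has once adopted an opinion \dots\ draws all things else to support and agree with it.}
\begin{flushright}
F. Bacon, \emph{Novum Organum}, Book I, Aphorism 46.
\end{flushright}
\end{quote}

\vspace{4mm}

People who stop listening to those they disagree with should take longer to agree. \citet{GL} turn this intuition into a theorem. Their agents repeatedly average their neighbours' beliefs, and confirmation bias makes each agent drop the neighbours whose initial beliefs are far from hers and rely on herself instead. They show that stronger bias means slower learning, provided that the network is reversible and that every agent already gives herself as much weight as she gives everybody else combined. The second condition is demanding. An agent who divides her attention equally among herself and two friends violates it, and so do the networks in their simulations.

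This paper asks how much self-weight is needed, and what can be said when there is less. The difficulty is that cutting links raises all the eigenvalues of the network. A higher positive eigenvalue makes disagreement last longer, but a higher negative eigenvalue makes oscillations die out sooner. Self-weights of $\frac12$ eliminate negative eigenvalues. With smaller self-weights, the two effects must be weighed against each other.

Our main result does this for every reversible network. If all self-weights are at least $\frac13$, average consensus time is weakly increasing in the strength of the bias, at every level of accuracy. The same is true whenever no self-weight is below $-\lambda_n$, where $\lambda_n$ is the smallest eigenvalue. In the remaining reversible networks bias can speed up learning, but only by an explicit factor. For instance, if self-weights are at least $\delta\in(0,\frac13)$, then up to rounding this factor is at most
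\[
\frac{\log 3}{\log\frac{1}{1-2\delta}},
\]
whatever the size of the network and the initial beliefs.

We then show that the result is tight. The threshold $\frac13$ cannot be lowered, even for symmetric networks with beliefs in $[0,1]$. The factor cannot be lowered if beliefs may be two-dimensional; for beliefs in $[0,1]$ we show only that its order of growth as $\delta\to0$ is correct. Without reversibility, the speed-up is unbounded even when self-weights are at least $\frac12$. As an application, we find that the exact threshold is $1/(2g-1)$ for networks in which people meet in groups of at least $g$.

One point about measurement matters throughout. \citet{GL} write their definition of average consensus time without weights, but their proof uses an eigenvalue formula that holds for an influence-weighted version. The two agree in symmetric networks. We show that the unweighted statement is false for some reversible networks, so we work with the weighted version, for which their argument is valid.

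\textbf{Literature review.} Three bodies of work are relevant.

\textbf{Social learning.} The updating rule is due to \citet{degroot}. \citet{dvz}, who also allow multidimensional beliefs, and \citet{gj} relate its speed to the second largest eigenvalue modulus (SLEM). The closest result to ours is Theorem 1 of \citet{GL}, whose model we adopt. Earlier, \citet[Proposition 7]{srj} showed that moving the weight of a link onto self-links cannot increase the spectral gap of a symmetric positive semi-definite network. Both arguments assume that there are no negative eigenvalues. We are not aware of earlier work that obtains the threshold $\frac13$ or the bound below it.

\textbf{Markov chains.} Moving probability onto the diagonal gives the ordering of \citet{peskun}, and the resulting ordering of eigenvalues is an instance of the comparison method of \citet{dsc}. \citet{neal} shows that Peskun's theorem needs reversibility. \citet{fk} compare distances to stationarity at every date, for stochastically monotone chains and for symmetric chains on a path. \citet{hp} show that bounded changes in the holding probabilities of a lazy reversible chain alter its $L_2$ mixing time by a bounded factor. The trade-off between the two ends of the spectrum is familiar from the fastest mixing problem \citep{bdx,bdpx}, and our extremal examples balance the two ends in the same way. \citet{ers} study speed-ups from link removal when the weight goes to the surviving neighbours, which is a different operation.

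\textbf{Matrix analysis.} Our proof borrows three standard ideas. We split a Laplacian into local pieces, in the spirit of the degree bounds of \citet{am} and \citet{merris}. We recombine the pieces with a trace form of the inequality of \citet{kadison}. Finally, we compare power sums through hinge functions, as in the theory of weak majorization \citep{moa}. The new step is the construction of a matrix that lies between the networks with and without bias (Lemma \ref{lem:between}).

\section{Model}\label{sec:model}

\paragraph{Agents and the network.} The set of agents is $N=\{1,\dots,n\}$, with $n\geq2$. A \emph{network} is a non-negative $n\times n$ matrix $T$ whose rows sum to one, and $T_{ii}$ is the \emph{self-weight} of agent $i$. The initial network is always strongly connected and aperiodic. It therefore has a unique probability vector $s$ with $sT=s$, and the \emph{influence} $s_i$ of every agent is positive. The network is \emph{reversible} if $s_iT_{ij}=s_jT_{ji}$ for all $i,j$. Its eigenvalues are then real, and we write them as $1=\lambda_1>\lambda_2\geq\dots\geq\lambda_n>-1$. A symmetric network is reversible with $s_i=1/n$.

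\paragraph{Learning.} Initial beliefs $x_{i0}$ lie in a subset of a Euclidean space with diameter at most one. In \citet{GL} this set is $[0,1]$; further dimensions represent further issues. Beliefs evolve by $x_{it}=\sum_jT_{ij}x_{j,t-1}$.

\paragraph{Confirmation bias.} Bias changes the network once, before learning starts.

\begin{defn}\label{def:bias}
The network with confirmation bias $q\in[0,1]$, denoted $T(q)$, is obtained from $T$ as follows. Whenever $\|x_{i0}-x_{j0}\|>1-q$, the weight $T_{ij}$ is added to the self-weight of $i$ and the entry $(i,j)$ is set to zero.
\end{defn}

Thus $T(0)=T$. If $T(q)$ is strongly connected then it is aperiodic, because it either equals $T$ or has a positive self-weight.

\paragraph{Discussion.} Our upper bounds use three features of this rule, and nothing else about beliefs.
\begin{enumerate}
\item Cuts are \emph{mutual}. Hence, if $T$ is reversible, $s_iT_{ij}(q)=s_jT_{ji}(q)$ for the same vector $s$.
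\item Cuts are \emph{nested}. If $q\leq q'$, then $T(q')$ arises from $T(q)$ by cutting more links.
\item Cuts are \emph{complete}. A link that is cut retains no weight. The original proof does not use this feature, and it is the source of our improvement.
\end{enumerate}

\section{How self-weights shape the effect of confirmation bias}\label{sec:main}

Section \ref{sec:time} defines consensus time. Section \ref{sec:speed} states the main result, and section \ref{sec:tight} shows in what sense it cannot be improved. Proofs are in the Appendix.

\subsection{Consensus time}\label{sec:time}

Row $i$ of $T^t$ lists the weights that agent $i$ places on the initial beliefs at date $t$, and it converges to $s$. We measure how far the rows are from this limit.

\begin{defn}\label{def:time}
For a strongly connected aperiodic network $A$ with influence vector $s$, let
\[
D_A(t)=\frac1n\sum_{i,j}\frac{s_i}{s_j}\big((A^t)_{ij}-s_j\big)^2 .
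\]
The (influence-weighted) \emph{average consensus time} is $\tau_q(\epsilon)=\min\{t\geq1: D_{T(q)}(t)<\epsilon\}$. If $T(q)$ is not strongly connected, $\tau_q(\epsilon)=\infty$. The \emph{unweighted} versions $\widehat D_A$ and $\widehat\tau_q$ omit the factor $s_i/s_j$.
\end{defn}

If $A$ is reversible, then $(s_i/s_j)(A^t)_{ij}=(A^t)_{ji}$. Expanding the square gives
\begin{equation}\label{eq:spectral}
D_A(t)=\frac1n\big(\tr(A^{2t})-1\big)=\frac1n\sum_{k=2}^n\lambda_k(A)^{2t}.
\end{equation}
The proof in \citet{GL} establishes that the right-hand side is weakly increasing in $q$ when $T_{ii}\geq\frac12$ for all $i$. Their definition, read with the ordinary Euclidean norm, is $\widehat\tau_q$. In symmetric networks $\widehat\tau_q=\tau_q$. In other reversible networks the weights cannot be left out.

\begin{prop}\label{prop:weights}
For every integer $t_0$ there are a reversible three-agent network with $T_{ii}\geq\frac12$ for all $i$, beliefs in $[0,1]$, and $q>0$, such that $\widehat\tau_0(\frac45)>t_0$ and $\widehat\tau_q(\frac45)\leq3$.
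\end{prop}

In the example, an agent with very little influence stops listening to a slow learner and so catches up with the most influential agent. The unweighted measure counts her gain in full.

\subsection{Speed of learning}\label{sec:speed}

For $\delta\geq0$ and $a\in[0,1)$, define
\[
\kappa(a,\delta)=
\begin{cases}
1 & \text{if } a\leq\delta,\\[1mm]
\dfrac{\log\big((a+2\delta)/3\big)}{\log a} & \text{if } a>\delta .
\end{cases}
\]

\begin{thm}\label{thm:main}
Let $T$ be reversible. Choose $\delta\geq0$ and $a\in[0,1)$ such that $T_{ii}\geq\delta$ for all $i$ and $\lambda_n\geq-a$. Then, for all initial beliefs, all $q\leq q'$ and all $\epsilon>0$,
\begin{equation}\label{eq:main}
\tau_q(\epsilon)\leq\big\lceil\kappa(a,\delta)\,\tau_{q'}(\epsilon)\big\rceil .
\end{equation}
In particular, $\tau_q(\epsilon)$ is weakly increasing in $q$ if $T_{ii}\geq\frac13$ for all $i$, and more generally if $T_{ii}\geq-\lambda_n$ for all $i$.
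\end{thm}

Suitable $a$ and $\delta$ always exist, so \eqref{eq:main} covers every reversible network, including those with no self-links. The condition $T_{ii}\geq-\lambda_n$ holds in all positive semi-definite networks, which are the ones covered by the original argument.

The theorem can be applied without knowing any eigenvalue. Since $(T-\delta I)/(1-\delta)$ is a stochastic matrix,
\begin{equation}\label{eq:bottom}
\lambda_n\geq-(1-2\delta).
\end{equation}
For $0<\delta<\frac13$ we may therefore take $a=1-2\delta$, which gives $\kappa=\log3/\log\frac1{1-2\delta}$. This is about $1.20$ at $\delta=0.3$ and about $1.58$ at $\delta=0.25$.

The theorem follows from a comparison of entire spectra. Let
\[
\psi_\delta(x)=
\begin{cases}
|x| & \text{if } x\geq-\delta,\\
(|x|+2\delta)/3 & \text{if } x<-\delta .
\end{cases}
\]

\begin{prop}\label{prop:spectrum}
Let $T$ be reversible, with $T_{ii}\geq\delta\geq0$ for all $i$. Obtain $U$ by cutting any set of links completely and in both directions, and adding their weights to the self-weights. Let $1=\lambda_1^*\geq\dots\geq\lambda_n^*$ be the eigenvalues of $U$. Then, for every integer $t\geq1$,
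\[
\sum_{k=2}^n\psi_\delta(\lambda_k)^{2t}\leq\sum_{k=2}^n(\lambda_k^*)^{2t}.
\]
In particular, the SLEMs $\rho$ of $T$ and $\rho^*$ of $U$ satisfy $\rho^*\geq\min\{\rho,(\rho+2\delta)/3\}\geq\rho/3$.
\end{prop}

The idea is easiest to see in a symmetric network. A complete cut merges two non-negative entries in a row of $T-\delta I$, which weakly raises the sum of the squared entries. That sum equals $\sum_k(\lambda_k-\delta)^2$. So the eigenvalues all move up, and in aggregate they also move away from $\delta$. Any movement of negative eigenvalues towards zero must then be paid for by eigenvalues above $\delta$. If no eigenvalue lies below $-\delta$, the payment outweighs the gain at every date. Eigenvalues below $-\delta$ need a further argument. It rests on the fact that raising them by much requires heavy cutting, and heavy cutting itself creates large self-weights.

\begin{rem}\label{rem:unweighted}
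In symmetric networks, Theorem \ref{thm:main} holds as stated for $\widehat\tau_q$. In a general reversible network let $\Gamma=\max_{i,j}s_i/s_j$. Then $D/\Gamma\leq\widehat D\leq\Gamma D$, so the theorem gives $\widehat\tau_q(\Gamma^2\epsilon)\leq\lceil\kappa(a,\delta)\,\widehat\tau_{q'}(\epsilon)\rceil$.
\end{rem}

\subsection{Tightness}\label{sec:tight}

We first consider the constants. By \eqref{eq:bottom}, when $a>\delta$ there is nothing to gain from choosing $a>1-2\delta$.

\begin{prop}\label{prop:sharp}
Let $0\leq\delta<\frac13$.
\begin{enumerate}
\item[(i)] There are a symmetric network with $T_{ii}\geq\delta$ for all $i$, beliefs in $[0,1]$, $q>0$ and $\epsilon>0$, such that $\tau_q(\epsilon)<\tau_0(\epsilon)$.
\item[(ii)] Let $\delta<a\leq1-2\delta$ with $a<1$, and let $\kappa'<\kappa(a,\delta)$. There are a symmetric network with $T_{ii}\geq\delta$ for all $i$ and $\lambda_n=-a$, beliefs in the plane, and $q>0$, such that $\lim_{\epsilon\to0}\tau_0(\epsilon)/\tau_q(\epsilon)>\kappa'$.
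\item[(iii)] For $\delta>0$ there are a symmetric four-agent network with $T_{ii}=\delta$ for all $i$, beliefs in $[0,1]$, and $q>0$, such that $\lim_{\epsilon\to0}\tau_0(\epsilon)/\tau_q(\epsilon)$ is asymptotic to $(\log2)/(4\delta)$ as $\delta\to0$.
\end{enumerate}
\end{prop}

For comparison with part (iii), $\kappa(1-2\delta,\delta)$ is asymptotic to $(\log3)/(2\delta)$. We turn next to the two structural assumptions, reversibility and complete cuts.

\begin{prop}\label{prop:directed}
For every $\kappa'>0$ there are a non-reversible four-agent network with $T_{ii}\geq\frac12$ for all $i$, beliefs in $[0,1]$, and $q>0$, such that $T(q)$ is strongly connected and $\lim_{\epsilon\to0}\tau_0(\epsilon)/\tau_q(\epsilon)>\kappa'$. The same holds for $\widehat\tau$.
\end{prop}

\begin{rem}\label{rem:partial}
\citet{GL} also consider a model in which links are only weakened. There the constant $\frac12$ cannot be lowered. Take two agents with self-weights $\delta\in(0,\frac12)$ and move a fraction $(1-2\delta)/(2-2\delta)$ of their link onto the self-weights. All entries become $\frac12$, so consensus is exact after one period, which it was not before. Any proof of the threshold $\frac13$ must therefore use more than the ordering of eigenvalues.
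\end{rem}

\section{Networks of groups}\label{sec:groups}

Many links arise because people belong to the same household, team or club. Such networks contain many triangles, which damp oscillations, so less self-weight should be needed.

\begin{defn}
A network is \emph{generated by groups of size at least $g$} if there are a collection of sets $G\subseteq N$, each with $|G|\geq g$, and numbers $\omega_G>0$, such that $s_iT_{ij}=\sum_{G\ni i,j}\omega_G$ for all $i\neq j$.
\end{defn}

Groups may overlap, and $\omega_G$ can be read as the frequency with which $G$ meets. These networks are reversible, and the case $g=2$ consists of all reversible networks.

\begin{prop}\label{prop:groups}
Let $T$ be generated by groups of size at least $g\geq2$. If $T_{ii}\geq1/(2g-1)$ for all $i$, then $\tau_q(\epsilon)$ is weakly increasing in $q$ for all initial beliefs and all $\epsilon>0$. No smaller constant has this property, even for symmetric networks with beliefs in $[0,1]$.
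\end{prop}

The condition concerns only the initial network. Bias may cut some links within a group and leave others.

\section{Conclusion}

In reversible networks, a self-weight of $\frac13$ is exactly what is needed to guarantee that confirmation bias never shortens the influence-weighted average consensus time. With less self-weight, bias can help by damping oscillations, and the size of this effect is bounded in terms of the smallest self-weight and the smallest eigenvalue.

We leave one constant undetermined. Beliefs on a line restrict the sets of links that can be cut, so below the threshold the best factor for such beliefs may be smaller than $\kappa(a,\delta)$. Finding it would require an argument that uses the ordering of beliefs.

\appendix
\numberwithin{equation}{section}
\numberwithin{thm}{section}
\numberwithin{lem}{section}

\section{Proofs}

We write $y_+=\max\{y,0\}$, $\one$ for the vector of ones, and $\Phi(A)=\tr(A^2)$. Vectors in $\mathbb R^n$ carry the inner product $\langle f,h\rangle=\sum_is_if_ih_i$ and its norm $\|f\|$. A matrix $A$ is self-adjoint exactly when $s_iA_{ij}=s_jA_{ji}$ for all $i,j$. For self-adjoint matrices, $A\preceq B$ means that $\langle f,Af\rangle\leq\langle f,Bf\rangle$ for all $f$. A \emph{Laplacian} is a self-adjoint matrix $L$ with non-positive off-diagonal entries and zero row sums. It satisfies
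\begin{equation}\label{eq:form}
\langle f,Lf\rangle=\sum_{i<j}s_i|L_{ij}|(f_i-f_j)^2\geq0 .
\end{equation}
Cutting links of a reversible network in both directions adds a Laplacian to it.

\paragraph{Proof of Proposition \ref{prop:weights}.}
For $\eta\in(0,1)$, let the off-diagonal entries in rows $1$, $2$ and $3$ of $T$ equal $\eta^2/4$, $\eta/4$ and $1/4$ respectively. All self-weights are at least $\frac12$, and $T$ is reversible with $s$ proportional to $(1,\eta,\eta^2)$. Take beliefs $(\frac12,0,1)$ and $q=\frac14$, so that only the link between agents $2$ and $3$ is cut.

Fix $t$ and let $\eta\to0$. Then $s\to(1,0,0)$, and the first two rows of both $T^t$ and $T(q)^t$ tend to $(1,0,0)$ and $(0,1,0)$. With $y=2^{-t}$ and $z=(3/4)^t$, the third rows tend to $(\frac{1-y}2,\frac{1-y}2,y)$ and $(1-z,0,z)$ respectively. Hence
\[
3\widehat D_T(t)\to\tfrac52+\tfrac32y^2>\tfrac{12}5,\qquad
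3\widehat D_{T(q)}(3)\to2+2\left(\tfrac34\right)^6<\tfrac{12}5 .
\]
For small $\eta$ we thus have $\widehat D_T(t)>\frac45$ for all $t\leq t_0$, and $\widehat D_{T(q)}(3)<\frac45$. \hfill\qed

\paragraph{Existing results.} We use the following classical theorem.

\begin{thm}[Minimax principle and Weyl monotonicity; {\citealp[Chapter III]{bhatia}}]\label{thm:weyl}
Let $A$ be a self-adjoint operator on a finite-dimensional inner product space. Its $k$th largest eigenvalue is the minimum, over subspaces of codimension $k-1$, of the maximum of $\langle f,Af\rangle$ over unit vectors in the subspace. Consequently, if $A\preceq B$, the $k$th largest eigenvalue of $A$ is at most that of $B$.
\end{thm}

We also use Gelfand's formula: in any norm, the $t$th root of the norm of the $t$th power of a matrix tends to its spectral radius. Both $D_A(t)$ and $\widehat D_A(t)$ are squared norms of $(A-\one s)^t$. So if $A$ is strongly connected with SLEM $\rho\in(0,1)$, whether or not it is reversible, both of its consensus times are asymptotic to
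\begin{equation}\label{eq:gelfand}
\frac{\log\epsilon}{2\log\rho}\qquad\text{as }\epsilon\to0 .
\end{equation}

\paragraph{Two lemmas.} The aim is to undo part of the cuts, so that what remains moves no eigenvalue by more than $2\gamma$, without increasing the sum of squared distances of the eigenvalues from $\delta+\gamma$. The first lemma treats the case in which no two heavy cutters are joined by a cut link. The second reduces the general case to this one. The monotonicity statement in Theorem \ref{thm:main} needs only the case $\gamma=0$, in which the first lemma is trivial.

\begin{lem}\label{lem:stars}
Let $K$ be a Laplacian, and write $d_i=K_{ii}$ and $w_{ij}=-K_{ij}$ for $i\neq j$. Let $\gamma\geq0$, $C=\{c:d_c>\gamma\}$ and $N_c=\{j\neq c:w_{cj}>0\}$. Suppose that $N_c\cap C=\emptyset$ for every $c\in C$. Let $B$ be self-adjoint, with non-negative entries and $B_{ii}\geq d_i$ for all $i$. Then there is a self-adjoint $Z$ with $Z\one=0$ such that
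\begin{equation}\label{eq:Zorder}
0\preceq Z\preceq K\preceq Z+2\gamma I
\end{equation}
and
\begin{equation}\label{eq:Ztrace}
\Phi(B-\gamma I)-\Phi(B-Z-\gamma I)\geq-2\sum_{c\in C}(d_c-\gamma)\sum_{j\in N_c}B_{cj}.
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1: splitting $K$ into stars.} If $c\in C$ and $j\in N_c$, then $0<w_{jc}\leq d_j\leq\gamma$ and $s_jw_{jc}=s_cw_{cj}$. For $c\in C$, define the quadratic forms
\[
Q_c(f)=s_c\sum_{j\in N_c}w_{cj}(f_c-f_j)^2,\qquad
W_c(f)=s_cf_c^2+\sum_{j\in N_c}s_j\frac{w_{jc}}{d_j}f_j^2 .
\]
For the links outside $C$, define
\[
Q_0(f)=\sum_{\substack{i<j\\ i,j\notin C}}s_iw_{ij}(f_i-f_j)^2,\qquad
W_0(f)=\sum_{\substack{i\notin C\\ d_i>0}}\ \sum_{\substack{j\notin C\\ j\neq i}}s_i\frac{w_{ij}}{d_i}f_i^2 .
\]
No link of $K$ joins two members of $C$, and $\sum_{j\neq i}w_{ij}=d_i$. Therefore
\begin{equation}\label{eq:split}
\langle f,Kf\rangle=Q_0(f)+\sum_{c\in C}Q_c(f),\qquad W_0(f)+\sum_{c\in C}W_c(f)\leq\|f\|^2 .
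\end{equation}
Since $(f_i-f_j)^2\leq2f_i^2+2f_j^2$ and $d_i\leq\gamma$ outside $C$,
\begin{equation}\label{eq:light}
0\leq Q_0(f)\leq2\gamma W_0(f).
\end{equation}

\textbf{Step 2: one star.} Fix $c\in C$. In this step, $j$ ranges over $N_c$. The function $\mu\mapsto\sum_jw_{cj}/(\mu-d_j)$ is continuous on $[d_c,d_c+\gamma]$. It exceeds one at the left end and is at most one at the right end. So there is $\mu=\mu_c$ with
\begin{equation}\label{eq:mu}
\sum_j\frac{w_{cj}}{\mu-d_j}=1,\qquad d_c<\mu\leq d_c+\gamma .
\end{equation}
On vectors indexed by $\{c\}\cup N_c$, the form $W_c$ defines an inner product $W_c(\cdot,\cdot)$. In this inner product, $Q_c$ is the quadratic form of the self-adjoint operator $S$ given by
\[
(Sf)_c=\sum_jw_{cj}(f_c-f_j),\qquad (Sf)_j=d_j(f_j-f_c).
\]
Let $u_c=1$ and $u_j=-d_j/(\mu-d_j)$. By \eqref{eq:mu}, $Su=\mu u$. On the hyperplane $f_c=0$ we have $Q_c\leq\gamma W_c$. As $\mu>\gamma$, the minimax principle shows that all other eigenvalues of $S$ lie in $[0,\gamma]$.

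Let $\sigma_c=W_c(u)$. By \eqref{eq:mu} and then the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sigma}
\sigma_c=s_c\Big(1+\sum_j\frac{w_{cj}d_j}{(\mu-d_j)^2}\Big)
=s_c\,\mu\sum_j\frac{w_{cj}}{(\mu-d_j)^2}\geq\frac{s_c\,\mu}{d_c}.
\end{equation}
Define $v=v^{(c)}\in\mathbb R^n$ by $v_c=1$, $v_j=-w_{jc}/(\mu-d_j)$, and zero elsewhere. Then $W_c(f,u)=\langle f,v\rangle$ for every $f$, and $\langle\one,v\rangle=0$ by \eqref{eq:mu}. Let $R_c$ be the self-adjoint matrix with $R_cf=\langle v,f\rangle v/\sigma_c$, and let $b_c=(\mu_c-2\gamma)_+$. The number $\langle f,R_cf\rangle=W_c(f,u)^2/W_c(u)$ is the squared $W_c$-length of the projection of $f$ on $u$. Subtracting $b_c$ times this form from $Q_c$ replaces the eigenvalue $\mu$ by $\min\{\mu,2\gamma\}$ and leaves the others unchanged. Hence
\begin{equation}\label{eq:star}
0\leq\langle f,R_cf\rangle\leq W_c(f),\qquad
0\leq Q_c(f)-b_c\langle f,R_cf\rangle\leq2\gamma W_c(f).
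\end{equation}

\textbf{Step 3: adding up.} Put $Z=\sum_{c\in C}b_cR_c$. Then $Z\one=0$, and \eqref{eq:Zorder} follows from \eqref{eq:split}, \eqref{eq:light} and \eqref{eq:star}. The same relations give $\sum_cR_c\preceq I$. Since $\tr(R_cR_{c'})\geq0$ and $2b_cb_{c'}\leq b_c^2+b_{c'}^2$,
\[
\Phi(Z)\leq\sum_cb_c^2\tr\Big(R_c\sum_{c'}R_{c'}\Big)\leq\sum_cb_c^2\tr R_c=\sum_c\frac{b_c^2}{\sigma_c}\|v^{(c)}\|^2 .
\]
The left-hand side of \eqref{eq:Ztrace} equals $2\tr\big(Z(B-\gamma I)\big)-\Phi(Z)$. Because $2\gamma+b_c=\mu_c$ whenever $b_c>0$, it is at least
\begin{equation}\label{eq:terms}
\sum_{c:\,b_c>0}\frac{b_c}{\sigma_c}\Big(2\langle v^{(c)},Bv^{(c)}\rangle-\mu_c\|v^{(c)}\|^2\Big).
\end{equation}

\textbf{Step 4: bounding each term.} Fix $c$ with $\mu=\mu_c>2\gamma$, write $v=v^{(c)}$, and let $j$ range over $N_c$ again. The entries $v_j$ are all negative, so pairs of distinct members of $N_c$ contribute non-negatively to $\langle v,Bv\rangle$. Using $B_{ii}\geq d_i$,
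\[
2\langle v,Bv\rangle-\mu\|v\|^2\geq s_c(2d_c-\mu)-\sum_js_jv_j^2(\mu-2d_j)-4s_c\sum_jB_{cj}|v_j| .
\]
We have $\mu-2d_j>0$ and $|v_j|\leq\gamma/(\mu-\gamma)<1$. So, by \eqref{eq:mu},
\[
\sum_js_jv_j^2(\mu-2d_j)\leq\sum_js_j|v_j|(\mu-2d_j)
=s_c\sum_jw_{cj}\Big(2-\frac{\mu}{\mu-d_j}\Big)=s_c(2d_c-\mu).
\]
It follows that $2\langle v,Bv\rangle-\mu\|v\|^2\geq-4s_c\frac{\gamma}{\mu-\gamma}\sum_jB_{cj}$. By \eqref{eq:sigma}, the term for $c$ in \eqref{eq:terms} is therefore at least
\[
-4\cdot\frac{\gamma}{\mu}\cdot d_c\,\frac{\mu-2\gamma}{\mu-\gamma}\sum_jB_{cj}.
\]
Here $\gamma/\mu<\frac12$. Also $0<\mu-\gamma\leq d_c$, so $d_c\frac{\mu-2\gamma}{\mu-\gamma}=d_c-\gamma\frac{d_c}{\mu-\gamma}\leq d_c-\gamma$. The term is thus at least $-2(d_c-\gamma)\sum_jB_{cj}$. Members of $C$ with $b_c=0$ contribute non-positive amounts to the right-hand side of \eqref{eq:Ztrace}, so that inequality follows.
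\end{proof}

\begin{lem}\label{lem:between}
Let $T$, $U$ and $\delta$ be as in Proposition \ref{prop:spectrum}. Let $\gamma\geq0$ and $\theta=\delta+\gamma$. Then there is a self-adjoint $V$ with $V\one=\one$ such that
\[
T\preceq V\preceq U,\qquad V\preceq T+2\gamma I,\qquad \Phi(V-\theta I)\leq\Phi(U-\theta I).
\]
\end{lem}

\begin{proof}
The matrix $L=U-T$ is a Laplacian, and $U_{ii}\geq\delta+L_{ii}$. Since cuts are complete,
\begin{equation}\label{eq:complete}
U_{ij}=0\quad\text{whenever } i\neq j \text{ and } L_{ij}\neq0 .
\end{equation}

\textbf{Step 1: restoring weight between heavy cutters.} Consider all Laplacians $Y$ such that $L-Y$ is a Laplacian and $Y_{ii}\leq(L_{ii}-\gamma)_+$ for every $i$. This set is compact and contains $0$. Choose a member $Y$ with the largest trace. Put $K=L-Y$, and define $d_i$, $w_{ij}$, $C$ and $N_c$ as in Lemma \ref{lem:stars}. Off the diagonal, both $Y$ and $K$ vanish wherever $L$ does.

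If $c\in C$, then $Y_{cc}=L_{cc}-d_c<L_{cc}-\gamma$, so the constraint at $c$ is slack. If two members $c,c'$ of $C$ had $w_{cc'}>0$, we could add to $Y$ a small non-zero Laplacian supported on $\{c,c'\}$ and increase its trace. Hence $N_c\cap C=\emptyset$ for all $c\in C$.

\textbf{Step 2: the effect on $\Phi$.} By \eqref{eq:complete},
\[
\tr\big(Y(U-\theta I)\big)=\sum_iY_{ii}(U_{ii}-\theta)\geq\sum_iY_{ii}(L_{ii}-\gamma).
\]
Since $2Y_{ij}Y_{ji}\leq Y_{ij}^2+Y_{ji}^2$ and $\sum_{j\neq i}|Y_{ij}|=Y_{ii}$, we also have $\Phi(Y)\leq\sum_{i,j}Y_{ij}^2\leq2\sum_iY_{ii}^2$. Therefore
\begin{equation}\label{eq:gain}
\Phi(U-\theta I)-\Phi(U-Y-\theta I)\geq2\sum_iY_{ii}(d_i-\gamma)\geq2\sum_{c\in C}Y_{cc}(d_c-\gamma).
\end{equation}
The last inequality holds because $Y_{ii}>0$ implies $Y_{ii}\leq L_{ii}-\gamma$, that is, $d_i\geq\gamma$.

\textbf{Step 3: the remaining stars.} Let $B=U-Y-\delta I$. It is self-adjoint, its entries are non-negative, and $B_{ii}\geq d_i$. For $c\in C$ and $j\in N_c$, \eqref{eq:complete} gives $B_{cj}=|Y_{cj}|$, so $\sum_{j\in N_c}B_{cj}\leq Y_{cc}$. Take $Z$ from Lemma \ref{lem:stars} and set
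\[
V=U-Y-Z=T+K-Z .
\]
Then $V\one=\one$, and the order relations follow from $Y\succeq0$ and \eqref{eq:Zorder}. By \eqref{eq:Ztrace},
\[
\Phi(U-Y-\theta I)-\Phi(V-\theta I)\geq-2\sum_{c\in C}Y_{cc}(d_c-\gamma).
\]
Adding this to \eqref{eq:gain} completes the proof.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:spectrum}.}
All sums run over $k=2,\dots,n$. For $\theta\geq0$ let $H_\theta(x)=(x^2-\theta^2)_+$. We first show that
\begin{equation}\label{eq:hinge}
\sum_kH_\theta\big(\psi_\delta(\lambda_k)\big)\leq\sum_kH_\theta(\lambda_k^*)\qquad\text{for every }\theta\geq0 .
\end{equation}
Apply Lemma \ref{lem:between} with $\min\{\delta,\theta\}$ in place of $\delta$ and with $\gamma=(\theta-\delta)_+$. The matrices $T$, $V$ and $U$ are self-adjoint and fix $\one$, so they preserve its orthogonal complement. Let $\nu_2\geq\dots\geq\nu_n$ be the eigenvalues of $V$ on that complement. Theorem \ref{thm:weyl} and the lemma give
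\begin{equation}\label{eq:nu}
\lambda_k\leq\nu_k\leq\min\{\lambda_k^*,\lambda_k+2\gamma\},\qquad
\sum_k(\nu_k-\theta)^2\leq\sum_k(\lambda_k^*-\theta)^2 .
\end{equation}
The function $H_\theta(x)-(x-\theta)^2$ equals $-(x-\theta)^2$ for $|x|\leq\theta$ and $2\theta(x-\theta)$ for $|x|\geq\theta$. It is therefore non-decreasing on $\mathbb R$. Evaluating it at $\nu_k\leq\lambda_k^*$, summing, and adding the last inequality in \eqref{eq:nu}, we get
\[
\sum_kH_\theta(\nu_k)\leq\sum_kH_\theta(\lambda_k^*).
\]

It remains to check that $H_\theta(p_k)\leq H_\theta(\nu_k)$, where $p_k=\psi_\delta(\lambda_k)\in[0,|\lambda_k|]$. If $\theta\leq\delta$, then $\gamma=0$ and $\nu_k=\lambda_k$, so this is clear. It is also clear if $p_k\leq\theta$. Otherwise $p_k>\theta>\delta$, and there are two cases. If $\lambda_k>0$, then $\nu_k\geq\lambda_k=p_k$. If $\lambda_k<0$, then $\lambda_k<-\delta$ and $-\lambda_k=3p_k-2\delta$, so
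\[
-\nu_k\geq-\lambda_k-2(\theta-\delta)=3p_k-2\theta>p_k .
\]
In both cases $|\nu_k|\geq p_k$, which proves \eqref{eq:hinge}.

The claim for $t=1$ is \eqref{eq:hinge} at $\theta=0$. For $t\geq2$, integrate \eqref{eq:hinge} using
\[
x^{2t}=2t(t-1)\int_0^\infty H_\theta(x)\,\theta^{2t-3}\,d\theta .
\]
Finally, taking $2t$-th roots and letting $t\to\infty$ gives $\rho^*\geq\max_k\psi_\delta(\lambda_k)\geq\min\{\rho,(\rho+2\delta)/3\}$. \hfill\qed

\paragraph{Proof of Theorem \ref{thm:main}.}
Write $\kappa=\kappa(a,\delta)$. If $a>\delta$ then $0<(a+2\delta)/3<a<1$, so $\kappa\geq1$ in all cases. We claim that
\begin{equation}\label{eq:power}
|x|^\kappa\leq\psi_\delta(x)\qquad\text{for all }x\in[-a,1].
\end{equation}
For $x\geq-\delta$ this says $|x|^\kappa\leq|x|$. For $-a\leq x<-\delta$,
\[
|x|^\kappa\leq\frac{|x|}{a}\,a^\kappa=\frac{|x|}{a}\cdot\frac{a+2\delta}{3}\leq\frac{|x|+2\delta}{3}.
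\]

We may assume that $t=\tau_{q'}(\epsilon)$ is finite. Then $T(q')$ is strongly connected, and so is $T(q)$. The self-weights of $T(q)$ are at least $\delta$. Since $T(q)-T$ is a Laplacian, \eqref{eq:form} and Theorem \ref{thm:weyl} show that the eigenvalues of $T(q)$ lie in $[-a,1]$. Apply Proposition \ref{prop:spectrum} to $T(q)$, with $U=T(q')$. Together with \eqref{eq:spectral} and \eqref{eq:power}, it gives
\[
D_{T(q)}\big(\lceil\kappa t\rceil\big)\leq\frac1n\sum_{k=2}^n\big|\lambda_k(T(q))\big|^{2\kappa t}
\leq\frac1n\sum_{k=2}^n\psi_\delta\big(\lambda_k(T(q))\big)^{2t}\leq D_{T(q')}(t)<\epsilon .
\]
This proves \eqref{eq:main}. If $T_{ii}\geq-\lambda_n$ for all $i$, take $a=\delta=\min_iT_{ii}$, so that $\kappa=1$. If $T_{ii}\geq\frac13$ for all $i$, then $-\lambda_n\leq\frac13$ by \eqref{eq:bottom}, so this condition holds. \hfill\qed

\paragraph{A multipartite example.} The next lemma serves both Proposition \ref{prop:sharp} and Proposition \ref{prop:groups}.

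\begin{lem}\label{lem:example}
Let $g\geq2$ and $0\leq\delta<1/(2g-1)$. There are a symmetric network generated by groups of size $g$ with $T_{ii}\geq\delta$ for all $i$, beliefs in $[0,1]$, $q>0$ and $\epsilon>0$, such that $\tau_q(\epsilon)<\tau_0(\epsilon)$.
\end{lem}

\begin{proof}
By increasing $\delta$ if necessary, assume $\delta>0$. Divide $gm$ agents into $g$ parts of size $m\geq2$. Each agent puts weight $\delta$ on herself and $w=(1-\delta)/((g-1)m)$ on every agent in another part. This network is generated by the groups containing one agent from each part, with equal values of $\omega_G$. Let $a=(1-\delta)/(g-1)-\delta$, and note that $\delta<a<1$. Vectors that are constant on each part and sum to zero have eigenvalue $-a$, and form a space of dimension $g-1$. The other eigenvalues on the orthogonal complement of $\one$ equal $\delta$.

Give beliefs $0$ and $1$ to two agents in different parts and $\frac12$ to everybody else, and let $q=\frac14$. Only the link between those two agents is cut, so $T(q)=T+L$ with $0\preceq L\preceq2wI$. Choose $m$ so large that $\delta+2w<a$. The eigenvalues of $T(q)$ on the complement of $\one$ then lie in $[-a,a)$. Since $T+aI$ and $L$ are positive semi-definite, the kernel of $T(q)+aI$ is the intersection of their kernels, and it has dimension $g-2$. By \eqref{eq:spectral},
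\[
\lim_{t\to\infty}\frac{D_{T(q)}(t)}{D_T(t)}=\frac{g-2}{g-1}<1 .
\]
Take $t$ large and $\epsilon=D_T(t)$. As $D_T$ is non-increasing, $\tau_q(\epsilon)\leq t<\tau_0(\epsilon)$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:sharp}.}
\textbf{Part (i)} is Lemma \ref{lem:example} with $g=2$.

\textbf{Part (ii).} Place the beliefs of $2m$ agents, $m\geq2$, at equally spaced points on a circle of diameter one. Choose $q>0$ so small that only antipodal pairs cut their links. Divide the agents into two sides of size $m$, with antipodal agents on opposite sides. Let $M$ be the permutation matrix that exchanges antipodal agents. Let $J_{\rm in}$ have entry $1/m$ when $i$ and $j$ are on the same side, including $i=j$, and zero otherwise. Let $J_{\rm out}$ have entry $1/m$ when they are on opposite sides, and zero otherwise. Set
\[
\gamma=\frac{a-\delta}3,\qquad\beta=\frac{1+a}2-\gamma,\qquad r=\delta+\gamma=\frac{a+2\delta}3,
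\]
\[
T=\delta I+\gamma M+\beta J_{\rm out}+\frac{1-a-2\delta}{2}J_{\rm in}.
\]
The four coefficients are non-negative and sum to one. The vector equal to $1$ on one side and $-1$ on the other has eigenvalue $-a$. On vectors that sum to zero on each side, the eigenvalues are $\delta\pm\gamma$, according as $Mf=\pm f$. Since $|\delta\pm\gamma|\leq r<a$, the network has $\lambda_n=-a$ and SLEM $a<1$. In particular it is strongly connected and aperiodic.

Now $T(q)=T+(\gamma+\beta/m)(I-M)$. Its eigenvalues on the complement of $\one$ are $-r+2\beta/m$, $r$ and $r+2\beta/m$. For large $m$, \eqref{eq:gelfand} gives
\[
\lim_{\epsilon\to0}\frac{\tau_0(\epsilon)}{\tau_q(\epsilon)}=\frac{\log(r+2\beta/m)}{\log a},
\]
which tends to $\kappa(a,\delta)$ as $m\to\infty$.

\textbf{Part (iii).} Let $T=\delta I+(1-\delta)P$, where $P$ is the simple random walk on a cycle of four agents. Its SLEM is $1-2\delta$. Assign beliefs $0,\frac12,\frac12,1$ in order around the cycle and let $q=\frac14$. One link is cut, and $P$ becomes the walk on a path with self-weight $\frac12$ at each end. That walk has eigenvalues $1$, $0$ and $\pm1/\sqrt2$. By \eqref{eq:gelfand}, the limiting ratio is $\log\big(\delta+(1-\delta)/\sqrt2\big)/\log(1-2\delta)$, which is asymptotic to $(\log2)/(4\delta)$. \hfill\qed

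\paragraph{Proof of Proposition \ref{prop:directed}.}
For $\eta\in(0,\frac14)$, let the non-zero off-diagonal entries of $T$ be
\[
T_{12}=T_{24}=\eta,\qquad T_{23}=T_{31}=\tfrac14,\qquad T_{43}=\eta^2 .
\]
All self-weights are at least $\frac12$. Take beliefs $(\frac12,0,1,\frac12)$ and $q=\frac14$. Only the link from $2$ to $3$ is cut, and the cycle $1\to2\to4\to3\to1$ remains. The eigenvalues of the two networks are the numbers $1-z$, where $z$ is a root of
\[
\chi_w(z)=(\eta-z)(w+\eta-z)(\tfrac14-z)(\eta^2-z)-\frac{\eta w}4(\eta^2-z)-\frac{\eta^4}4,
\]
with $w=\frac14$ for $T$ and $w=0$ for $T(q)$. As $\eta\to0$, the following polynomials in $y$ converge coefficient by coefficient:
\[
\eta^{-4}\chi_{1/4}(\eta^2y)\to\frac{y(y-5)}{16},\qquad
\eta^{-3}\chi_0(\eta y)\to-\frac{y(1-y)^2}{4}.
\]
By Rouch\'e's theorem, each root of a limit is approached by as many roots as its multiplicity. So $T$ has an eigenvalue $1-5\eta^2+o(\eta^2)$. The network $T(q)$ has the eigenvalue $1$ and two eigenvalues $1-\eta+o(\eta)$, and its trace shows that the fourth eigenvalue tends to $\frac34$. Its SLEM is therefore $1-\eta+o(\eta)$. By \eqref{eq:gelfand}, for either measure the limiting ratio of consensus times is at least $(1+o(1))/(5\eta)$, which exceeds $\kappa'$ for small $\eta$. \hfill\qed

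\paragraph{Proof of Proposition \ref{prop:groups}.}
For each agent, $s_i(1-T_{ii})=\sum_{G\ni i}\omega_G(|G|-1)\geq(g-1)\sum_{G\ni i}\omega_G$. Hence
\begin{align*}
\langle f,Tf\rangle&=\sum_is_iT_{ii}f_i^2+\sum_G\omega_G\Big[\Big(\sum_{i\in G}f_i\Big)^2-\sum_{i\in G}f_i^2\Big]\\
&\geq\sum_is_if_i^2\Big(T_{ii}-\frac{1-T_{ii}}{g-1}\Big)\geq-\frac{\|f\|^2}{2g-1}.
\end{align*}
So $-\lambda_n\leq1/(2g-1)\leq T_{ii}$ for all $i$, and Theorem \ref{thm:main} gives monotonicity. Lemma \ref{lem:example} shows that no smaller constant works. \hfill\qed

\end{document}
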